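# Which Clustering Comparison Measures Can Be Adjusted for Chance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting a clustering comparison measure for chance requires its expected value under the permutation model. Exact formulas are known for the Rand Index, the Mutual Information, and other measures that are sums over the cells of the contingency table. For the Jaccard coefficient and many similar measures, only approximations are known. We show that this gap cannot be closed. For Shannon entropy and every rational Tsallis order $q>1$, we prove a dichotomy for ratios of homogeneous polynomials in the entropies, a family that contains the usual pair-counting and information theoretic measures. If the denominator depends only on the cluster sizes, the expected value can be computed in polynomial time. Otherwise it is #P-hard. For each hard pair-counting measure on $N$ objects, time $2^{O(\sqrt N)}$ suffices, and the exponent $1/2$ is optimal under the counting Exponential Time Hypothesis. The same bounds hold for the exact $p$-values of the Mutual Information, the Rand Index and Fisher's test. Finally, $\log^3N$ bits of the expected Jaccard coefficient can be computed in deterministic polynomial time for all cluster sizes, whereas under the same hypothesis $\log^{3+\varepsilon}N$ bits cannot.

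## 1. Introduction

A similarity score between two clusterings is hard to interpret until its chance value has been subtracted. Hubert and Arabie (1985) did this for the Rand Index (RI). Later work enlarged the set of measures whose chance value is known exactly (Table 1). Romano et al. (2016) obtained the mean and variance of every measure in the family $\mathcal L_\phi$ of sums over cells, which includes the Tsallis mutual information. For their larger nonlinear family $\mathcal N_\phi$, they obtained only a limit as the number of objects grows.

Several standard measures remain outside $\mathcal L_\phi$. Albatineh and Niewiadomska-Bugaj (2011) had to approximate the expected values of the Jaccard, Rogers–Tanimoto, Sokal–Sneath and Gower–Legendre indices. Among the normalizations of the Mutual Information (MI) listed by Vinh et al. (2010), the one by joint entropy has a random denominator. More recent work uses asymptotic baselines (Gösgens et al., 2021), Monte Carlo estimates (Klede et al., 2023a) or approximate $p$-values (Klede et al., 2023b). This leaves a basic question: *for which measures does an efficient exact adjustment exist?*

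| Year | Result | Reference |
|---|---|---|
| 1985 | Mean of RI | Hubert and Arabie |
| 2006 | Mean and variance of linear pair-counting measures | Albatineh et al. |
| 2009 | Mean of MI | Vinh et al. |
| 2011 | Approximate mean of nonlinear pair-counting measures | Albatineh and Niewiadomska-Bugaj |
| 2014 | Variance of MI | Romano et al. |
| 2016 | Mean and variance on $\mathcal L_\phi$, limits on $\mathcal N_\phi$ | Romano et al. |
| 2027 | Classification of the rational measures | This work |

*Table 1: Computing moments under the permutation model.*

We know of no earlier hardness result for these expected values. The closest results concern other quantities. Counting contingency tables is #P-hard when the marginals are written in binary (Dyer et al., 1997), but a clustering lists its objects one by one. Maximizing MI for given marginals is NP-hard because its extreme tables solve packing problems (Kovačević et al., 2015). We use that observation. The new difficulty is that extreme tables have exponentially small probability, so their contribution must be recovered from an average over all tables.

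Our contributions are:

- a dichotomy for rational measures, covering pair-counting and Shannon measures together (Theorem 1);
- the optimal exponent in the running time of exact adjustment for pair-counting measures, and of exact tests (Theorems 2 and 4);
- a deterministic algorithm for the Jaccard baseline whose precision is nearly the best possible in polynomial time (Theorem 3).

All proofs are in Appendix A.

## 2. Comparing Partitions

Let $U$ and $V$ be partitions of $N$ objects, with cluster sizes $a_i$ and $b_j$ and contingency table $(n_{ij})$. In the permutation model these marginals are fixed, and the objects of $V$ are matched to those of $U$ by a uniformly random bijection.

Fix a rational $q\ge1$. Put $\Phi(n)=(n^q-n)/(q-1)$, or $\Phi(n)=n\ln n$ if $q=1$, and define

$$T=\sum_{ij}\Phi(n_{ij}),\qquad A=\sum_i\Phi(a_i),\qquad B=\sum_j\Phi(b_j),\qquad M=\Phi(N).$$

Only $T$ is random. The Tsallis entropies, which are the Shannon entropies when $q=1$, satisfy

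$$N^qH_q(U,V)=M-T,\qquad N^qH_q(U)=M-A,\qquad N^qH_q(V)=M-B.$$

Let $k_{11},k_{10},k_{01},k_{00}$ count the pairs that are together in both partitions, only in $U$, only in $V$, and in neither. For $q=2$,

$$(T,\;A-T,\;B-T,\;M-A-B+T)=2\,(k_{11},k_{10},k_{01},k_{00}).$$

### 2.1 Rational Measures

**Definition 1.** Let $\mathcal R_q$ be the family of measures

$$S=\alpha+\beta\,\frac{P(T,A,B,M)}{Q(T,A,B,M)},$$

where $\alpha$ and $\beta\neq0$ depend only on the marginals, and $P,Q$ are coprime homogeneous integer polynomials. Every irreducible factor of $Q$ must involve $T$, and $T$ must not divide $Q$. We set $P/Q=0$ where $Q=0$.

The first condition on $Q$ loses nothing, since other factors can be moved into $\beta$. The second excludes ratios that are undefined whenever $k_{11}=0$.

### 2.2 The Computational Problem

The factors $\alpha$ and $\beta$ cancel from the adjusted measure $(S-E[S])/(\max S-E[S])$. We therefore study the following problem.

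> $\mathrm{Exp}(S)$: given $U$ and $V$ as lists of $N$ labels, and $p$ in unary, compute $E[P/Q]$ to within $2^{-p}$.

For $q=2$ the answer is a rational number with polynomially many digits, so this is equivalent to exact computation. Hardness refers to polynomial-time Turing reductions.

Let $\operatorname{pm}(G)$ be the number of perfect matchings of a bipartite graph $G$ with $m$ edges. We use two known facts:

- Computing $\operatorname{pm}(G)$ is #P-hard (Valiant, 1979).
- It cannot be done in time $2^{o(m/\log m)}$ under #ETH (Dell et al., 2014). This is the hypothesis that counting the solutions of 3-CNF formulas takes time exponential in the number of variables.

## 3. Baseline Adjustment

**Theorem 1.** *Let $q\ge1$ be rational and $S\in\mathcal R_q$.*

*i) If $Q$ is constant, the mean and variance of $P/Q$ can be computed in polynomial time.*

*ii) Otherwise $\mathrm{Exp}(S)$ is #P-hard.*

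Part i) is a mild extension of the formulas for $\mathcal L_\phi$. Part ii) shows that nothing else in $\mathcal R_q$ is tractable unless $\mathrm{FP}=\#\mathrm P$. Table 2 gives examples.

| Measure | $q$ | $Q$ | Expected value |
|---|---|---|---|
| Rand, Fowlkes–Mallows, Dice | 2 | $1$ | polynomial |
| MI normalized by marginal entropies | any | $1$ | polynomial |
| Jaccard | 2 | $A+B-T$ | #P-hard |
| Sokal–Sneath | 2 | $2A+2B-3T$ | #P-hard |
| Rogers–Tanimoto | 2 | $M+A+B-2T$ | #P-hard |
| Gower–Legendre | 2 | $2M-A-B+2T$ | #P-hard |
| Goodman–Kruskal | 2 | $4(k_{11}k_{00}+k_{10}k_{01})$ | #P-hard |
| MI normalized by joint entropy | any | $M-T$ | #P-hard |

*Table 2: Consequences of Theorem 1.*

The proof encodes $\operatorname{pm}(G)$ in the probability of the largest value of $T$. After adding small clusters, the expected value becomes an analytic function of their number. The extreme tables produce a pole of this function that no other table shares, and we reach that pole by numerical continuation.

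### 3.1 Exact Adjustment of Pair-Counting Measures

Enumerating all tables is far from the best exact method. The next algorithm merges states as in the network algorithm of Mehta and Patel (1983).

**Proposition 1.** *The distribution of the multiset of cell sizes can be computed exactly in time $2^{O(\sqrt N)}$.*

No hard pair-counting measure admits a much faster method.

**Theorem 2.** *Let $S\in\mathcal R_2$ have nonconstant $Q$. Then $E[P/Q]$ can be computed exactly in time $2^{O(\sqrt N)}$. Under #ETH, it cannot be computed in time $2^{O(N^{1/2-\varepsilon})}$ for any $\varepsilon>0$.*

The reduction for Theorem 1 adds too many objects to give this exponent. We use a second reduction, which isolates the extreme tables by a prime in the denominator.

### 3.2 Large Number of Objects

Sampling gives $O(\log N)$ correct bits of a bounded measure in polynomial time. For the Jaccard coefficient $\mathrm J=k_{11}/(k_{11}+k_{10}+k_{01})$ one can do much better, and we determine by how much.

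**Theorem 3.**

*i) For every constant $C$, a deterministic polynomial-time algorithm computes $E[\mathrm J]$ to within $2^{-C\log^3N}$ for all marginals.*

*ii) Under #ETH, no deterministic polynomial-time algorithm achieves error $2^{-\log^{3+\varepsilon}N}$, for any $\varepsilon>0$.*

## 4. Statistical Inference

Romano et al. (2016) bound the $p$-value of the test of independence using the mean and variance. Klede et al. (2023b) base a comparison measure on the $p$-value itself. Its exact computation has the same cost as in Theorem 2.

**Theorem 4.** *Given $U$ and $V$, consider the exact $p$-value of MI, of RI, or of Fisher's test for $r\times c$ tables. Each can be computed in time $2^{O(\sqrt N)}$. Each is #P-hard, and under #ETH cannot be computed in time $2^{O(N^{1/2-\varepsilon})}$ for any $\varepsilon>0$.*

## 5. Conclusion

Unless $\mathrm{FP}=\#\mathrm P$, a measure in $\mathcal R_q$ has an efficient exact adjustment if and only if it is a polynomial in the joint entropy. This explains why the methods behind the adjusted RI and MI never extended to the Jaccard coefficient. The obstruction concerns high precision: Theorem 3 shows that the Jaccard baseline can still be computed very accurately, with a guarantee.

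The classification does not cover orders $q<1$, indices that are irrational functions of $k_{11}$, or set-matching measures such as clustering accuracy.

## Appendix A. Theorem Proofs

Constants may depend on $q$ and $S$. We write $(N)_n=N(N-1)\cdots(N-n+1)$. In the reductions we assume that $m$ is large and that $G$ has a perfect matching, which can be tested in polynomial time.

### A.1 Proofs of Theorem 1 i) and Proposition 1

For Theorem 1 i), it suffices to compute $E[T^h]$ for fixed $h$. Expand $T^h$ as a sum over $h$-tuples of cells. For each tuple, merge all rows that it does not meet, and likewise all columns. The merged table again follows the permutation model. It takes at most $(N+1)^{h^2}$ values, each with an explicit hypergeometric probability, so we can sum over them. ∎

For Proposition 1, count the assignments of row labels to the objects of $V$. Fill the rows in turn, and within a row visit the columns in decreasing order of remaining size. Taking $h$ objects from a column with $s$ remaining objects has weight $\binom sh$.

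The state consists of the current row, the number of objects it still needs, and three multisets: the remaining sizes of the visited columns, those of the unvisited columns, and the nonzero cells so far. Ignoring zeros, each multiset is a partition of an integer at most $N$. There are thus $2^{O(\sqrt N)}$ states, and all counts have $O(N\log N)$ bits. ∎

### A.2 Encoding Matchings in Cluster Sizes

A *packing* assigns each cluster of $V$ to a cluster of $U$ so that every cluster of $U$ is exactly filled. The next lemma combines the actual and dummy items of Garey and Johnson (1979), the routing of Beneš (1965), and the convexity idea of Behrend (1946).

**Lemma 1.** *From $G$ one can construct in polynomial time an integer $k=m^{1+o(1)}$, with $k\ge m$, and marginals with the following properties. There are at most $k$ sizes $b_j$, all in $[k,1.2k]$, and at most $k/2$ sizes $a_i$, all in $[2k,2.4k]$. The number of packings is $\operatorname{pm}(G)$ times a known power of 2, and one packing can be found in polynomial time.*

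*Proof.* Split any vertex of degree above 3 into two vertices that share out its edges, and join both to a new vertex. This preserves $\operatorname{pm}(G)$ (Dagum and Luby, 1992). We may therefore assume maximum degree 3 and $\nu=O(m)$ vertices on each side.

Put $d=\lceil\sqrt{\log\nu}\rceil$ and $L=\lceil\nu^{1/d}\rceil$, and embed each side in $\{0,\dots,L-1\}^d$. Colour the edges properly with three colours, and extend each colour class to a permutation of this cube.

Every permutation of the cube is a product of $2d-1$ permutations, the $i$th of which changes only coordinate $s(i)$, where $s=(1,\dots,d,\dots,1)$. Indeed, by König's edge-colouring theorem, a permutation of $X\times Y$ is a product of three that change only the $X$, the $Y$, and the $X$ coordinate. Induction gives the claim.

Replace each edge by the path through its successive images, using separate interior vertices for each colour and each level $1,\dots,2d-2$. The paths are internally disjoint and have odd length. The resulting graph $G'$ therefore has $\operatorname{pm}(G')=\operatorname{pm}(G)$.

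For a vertex $v$ at level $i$ and point $u$, let $\lambda=O(d)$ be an integer identifying its level and, for interior vertices, its colour. Put

$$\mathbf x(v)=(\lambda,\lambda^2,u,|u|^2,e_0,e_1).$$

Here $e_{i\bmod2}=u_{s(i+1)}$ and the other $e$ is zero. Both are zero at the last level.

Suppose that $vv'$ is an edge from level $i$ to level $i+1$, and that $\mathbf x(w)+\mathbf x(w')=\mathbf x(v)+\mathbf x(v')$. We claim that $\{w,w'\}=\{v,v'\}$. By the first two entries, we may assume that $w,w'$ have the labels $\lambda$ of $v,v'$. The entry $e_{i\bmod 2}$ then determines coordinate $s(i+1)$ of $w$, and hence of $w'$. In the other coordinates $v$ and $v'$ agree, so

$$w_j+w'_j=2v_j,\qquad\sum_j(w_j^2+w_j'^2)=2\sum_jv_j^2 .$$

Thus $\sum_j(w_j-w'_j)^2=0$, which proves the claim.

Encode $\mathbf x(v)$ as an integer $h(v)$, in a mixed radix large enough that adding two codes causes no carry. Then $h(v)\le d^{O(1)}(2L)^{d+4}=m^{1+o(1)}$. Let

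$$k=\max\{100,\;2|E(G')|,\;20(1+\max h)\},\qquad b(v)=k+1+3h(v).$$

For each vertex $v$ at level $i$, give $V$ one *special* cluster of size $b(v)+(-1)^i$ and $\deg(v)-1$ ordinary clusters of size $b(v)$. For each edge $vv'$, give $U$ a cluster of size $b(v)+b(v')$.

In a packing, each cluster of $U$ receives exactly two clusters. Their offsets sum to a multiple of 3 in $[-2,2]$, hence to zero. By the claim, the cluster of $vv'$ receives one cluster of $v$ and one of $v'$, and these are both special or both ordinary. The special pairs form a perfect matching. Each perfect matching arises from exactly $\prod_v(\deg(v)-1)!$ packings. ∎

**Proof of Theorem 4.** For fixed marginals, the three tests order tables by $\sum n_{ij}\ln n_{ij}$, by $\sum n_{ij}^2$, and by $\sum\ln n_{ij}!$. These comparisons reduce to comparisons of integers, so Proposition 1 gives the upper bound.

For the lower bounds, let $(U,V)$ realize a packing from Lemma 1. The three cell functions are strictly superadditive on positive integers. Hence the tables at least as extreme as the observed one are exactly the packings. The $p$-value is their number times $\prod_ia_i!/N!$, and this determines $\operatorname{pm}(G)$. Since $N=m^{2+o(1)}$, both lower bounds follow. ∎

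### A.3 Adding Clusters without Changing the Count

A *layer* is a pair of lists of cluster sizes, one for $U$ and one for $V$, such that one of them, the *fine* list, can be packed into the other. Its *range* is the interval from its smallest to its largest size. An *$(a,w)$-unit* has $w$ clusters of size $a$ on its fine side and one cluster of size $wa$ on its coarse side.

A *stack* consists of the layer of Lemma 1 and further layers, each made of copies of one unit. The ranges must be disjoint, and all sizes must be at least 2. Let $n$ be its number of objects, and let $t^*$ be the sum of $\Phi$ over all its fine lists.

We pad a stack to $N$ objects. In $V$ the new objects are singletons. In $U$ they form $y$ pairs and $N-n-2y$ singletons. We allow $y>0$ only if all sizes in the stack are at least 3.

**Lemma 2.** *There are integer polynomials $Z_t(N,y)$, indexed by a finite subset of $\{0\}\cup[1,t^*-1/n]\cup\{t^*\}$, such that $\Pr(T=t)=Z_t/(N)_n$. For complex arguments,*

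$$\sum_t|Z_t|\le(n+|N|+|y|)^{O(n)}.$$

*Moreover, $Z_{t^*}$ is the constant $\gamma\operatorname{pm}(G)$, where $\gamma$ is a positive integer, computable in polynomial time, with no prime factor above $n$.*

*Proof.* The value of $T$ is determined by the positions in $U$ of the $n$ stack objects of $V$. These form a uniformly random injection. Its *pattern* records the exact positions used in the stack, which objects go to singletons, and how the remaining objects are grouped into the new pairs.

There are $n^{O(n)}$ patterns, and each determines $T$. A pattern meeting $i$ pairs and $j$ singletons comes from $2^i(y)_i(N-n-2y)_j$ injections. This gives the polynomials and their bound. Also $T=0$ or $T\ge\Phi(2)>1$.

Put $\psi(h)=\Phi(h)/h$. Let $C_h$, $U_h$ and $V_h$ count the objects in cells, $U$-clusters and $V$-clusters of size at least $h$. Then

$$T=\sum_{h=2}^n\bigl(\psi(h)-\psi(h-1)\bigr)C_h,\qquad C_h\le\min(U_h,V_h),$$

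and each coefficient is at least $1/n$ because $q\ge1$.

Regard the padding as a bottom layer. Call a bijection *aligned* if it preserves every layer and realizes a packing in each. An aligned bijection has $T=t^*$ and $C_h=\min(U_h,V_h)$ for every $h$. Consequently every bijection has $T=t^*$ or $T\le t^*-1/n$.

Conversely, suppose that $T=t^*$. At the lower end $h$ of each range we have $C_h=U_h=V_h$, so the layers are preserved. Strict superadditivity of $\Phi$ then forces a packing in each layer.

The first layer contributes $\prod a_i!$ times its number of packings. A layer of $u$ copies of an $(a,w)$-unit contributes $(uw)!\,((wa)!/w!)^u$. The product of these counts is $\gamma\operatorname{pm}(G)$. ∎

### A.4 Proof of Theorem 1 ii)

We first show that the largest value of $T$ can be given an accessible pole of its own.

**Lemma 3.** *Let $Q(t,x,\omega)$ be an integer polynomial that involves $\omega$, where $x$ is a vector of variables. Suppose that every irreducible factor involves $t$, and that $t\nmid Q$. Let $\rho(t,x)$ be a nonzero polynomial.*

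*Then there exist a point $(\tau,x)$ with $0<\tau<\min_ix_i$ and $\rho(\tau,x)\ne0$, a closed disc $D\subset\mathbb C\setminus\{0\}$, a path $\Gamma$ in $\mathbb C\setminus\{0\}$ that comes from infinity along a ray and ends at the centre of $D$, and constants $\epsilon,C>0$, with the following properties for all real $(\tau',x')$ near $(\tau,x)$.*

*a) For $0\le t\le\tau'$, no root of $Q(t,x',\cdot)$ lies within $\epsilon|\omega|$ of a point $\omega\in\Gamma$.*

*b) There is a disc $D'$, tending to $D$ as $(\tau',x')\to(\tau,x)$, with a root of $Q(\tau',x',\cdot)$ on its boundary. For $0\le t<\tau'$, all roots of $Q(t,x',\cdot)$ are at distance at least $\epsilon(\tau'-t)$ from $D'$.*

*c) The leading coefficient of $Q(t,x',\cdot)$ has modulus at least $\epsilon t^C$ for $0<t\le\tau'$, and at least $\epsilon$ for $t=0$.*

*Proof.* Choose a positive rational $x$ such that:

- no coefficient of a monomial $t^i\omega^j$ present in $Q$ vanishes at $x$;
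- neither $\rho$ nor the $\omega$-discriminant of the squarefree part of $Q$ vanishes identically in $t$;
- no root of $Q(t,x,\cdot)$ is constant in $t$.

Each condition excludes only a proper algebraic set. For the last one, this is because the coefficients of $Q$ as a polynomial in $t$ have no common factor. The first condition gives c) for small $\tau$.

*The ray.* Consider zeros of $Q$ with $t\downarrow0$, $x'\to x$, $|\omega|\to\infty$ and $\arg\omega\to\theta$. Divide the equation by its largest monomial, and pass to a subsequence along which all terms converge. At least two terms survive. Their exponents are collinear, since otherwise $\log t$ and $\log|\omega|$ would be bounded.

Hence some monomial $t^i\omega^j$ with $j\ne0$ tends to a nonzero root of one of finitely many fixed polynomials. Only finitely many $\theta$ can therefore occur. Choose any other direction. Far out, a sector around it has no roots for small $t\ge0$ and $x'$ near $x$.

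*The disc.* For small $t>0$, the distinct roots are nonconstant Puiseux series in $t$. Use the coordinate $\zeta=\omega$ if some root stays bounded as $t\to0$, and $\zeta=1/\omega$ otherwise. Some root then has the form $\zeta_0+\xi t^e+\cdots$ with $\xi\ne0$ and $e>0$.

Put $\zeta_1=\zeta_0+\delta\xi$. Take $\delta>0$ so small that $\zeta_0$ is the nearest root to $\zeta_1$ at $t=0$, and $|\zeta_1|\ge|\zeta_1-\zeta_0|$. Join the ray to the point $\zeta_1$ by a path avoiding $\omega=0$ and the roots at $t=0$. This path satisfies a) for small $\tau$.

Let $R(t,x')$ be the distance from $\zeta_1$ to the nearest root, in the coordinate $\zeta$. For small $t>0$, the function $R(t,x)$ is a Puiseux series and is smaller than $R(0,x)$. Choose $\tau$ so small that its derivative is negative on $(0,\tau]$, that every root nearest at $\tau$ is nearest throughout this interval, and that $\rho(\tau,x)\neq0$. Then, for some $\kappa>0$,

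$$R(t,x')\ge R(\tau',x')+\kappa(\tau'-t)\qquad(0\le t\le\tau').$$

For $t$ near $\tau$, this holds because $R$ is a minimum of smooth functions with negative $t$-derivative. For the remaining $t$, it follows by continuity and compactness.

Take $D'=\{|\zeta-\zeta_1|\le R(\tau',x')\}$, and let $D$ be this disc at $(\tau,x)$. It avoids $\zeta=0$, so it is also a disc in $\mathbb C\setminus\{0\}$ in the coordinate $\omega$. This gives b). Finally, extend the path inside $D$ to its centre. ∎

We now reduce $\operatorname{pm}(G)$ to $\mathrm{Exp}(S)$. There are two cases.

- **Case 1:** $Q$ involves $M$. Let $\omega$ stand for $M$ and $x$ for $(A,B)$, and put $P^{(0)}=P$.
- **Case 2:** $Q$ does not involve $M$. It is homogeneous and not divisible by $T$, so by symmetry we may assume that it involves $A$. Let $\omega$ stand for $A$ and $x$ for $B$, and write $P=\sum_jP^{(j)}M^j$.

In both cases $Q$ and the $P^{(j)}$ have no common factor. The ideal they generate therefore contains a nonzero polynomial $\rho(t,x)$ free of $\omega$. Apply Lemma 3. Its data depend only on $S$ and can be taken algebraic. In Case 2, put $x_1=x_2=x$.

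**Step 1: the stack.** Fix an integer $e>(x_1+x_2)/\tau$. Above the layer of Lemma 1, use three layers with disjoint ranges and sizes $m^{O(1)}$. The first consists of $(a,1)$-units. The other two consist of $(a,a^e)$-units, one coarse in $U$ and one coarse in $V$.

Their contributions to $(t^*,A,B)$ are proportional to $(1,1,1)$, $(1,\kappa_1,1)$ and $(1,1,\kappa_2)$. Each $\kappa_i$ has the form $\psi(a^{e+1})/\psi(a)$. This is at least $e+1$, because $s\mapsto\psi(\exp s)$ is convex and vanishes at zero. So $(\tau,x_1,x_2)$ is a positive combination of the three vectors.

Multiply by a sufficiently large fixed power $\Lambda$ of $m$, and round the numbers of units. We obtain a stack with $n=m^{O(1)}$ and

$$(t^*,A,B)=\Lambda\bigl((\tau,x_1,x_2)+o(1)\bigr).$$

By homogeneity, Lemma 3 applies after scaling by $\Lambda$.

**Step 2: an analytic function.** Let $Y$ be a large power of $m$, chosen last. Exponents written $O(1)$ do not depend on this choice.

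In Case 1, take $y=0$, $z=N$ and $\Omega(z)=\Phi(z)$. In Case 2, take $z=y$ and $\Omega(z)=A+z\Phi(2)$, and fix $N$ between $n+4Y$ and $n+4Y+\deg P$. Write $P_t,Q_t$ for $P,Q$ at $T=t$, as polynomials in $\Omega$. Define

$$g=Z_{t^*}P_{t^*}+Q_{t^*}\sum_{t<t^*}Z_t\frac{P_t}{Q_t}.\tag{1}$$

By c), the leading coefficient of each $Q_t$ has modulus at least $m^{-O(1)}$. All roots therefore have modulus at most $m^{O(1)}$. Choose $z_0=m^{O(1)}$ much larger than $n$, $A$ and $\Lambda$, and so large that $|\Omega(z)|$ exceeds twice the modulus of every root when $|z|\ge z_0$ and $|\arg z|<\pi$. This is possible because $|\Phi(z)|\ge\Phi(|z|)$.

At integers $z\in(Y,2Y]$, Lemma 2 gives $g=Q_{t^*}\,(N)_n\,E[P/Q]$. The oracle thus evaluates $g$ at these points to any polynomial number of bits.

Below, $K$ denotes bounds with $\log K=m^{O(1)}\log Y$. By Lemma 2, $|g|\le K|z|^{O(n)}$ in the region just described. Also $|g|\le K$ wherever $|z|\le m^{O(1)}$ and $\Omega$ is at distance at least $m^{-O(1)}$ from the roots of all $Q_t$ with $t<t^*$.

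**Step 3: from integers to a disc.** Substitute $z=z_0(1+u)^2$. For a suitable integer $L=O(n)$, the function $f(u)=g/(K(1+u)^L)$ is analytic and bounded by 1 on $\operatorname{Re}u\ge0$. Put

$$u_j=\sqrt{j/z_0}-1,\qquad W(u)=\prod_{Y<j\le2Y}\frac{u-u_j}{u+u_j}.$$

Then $|W|=1$ on the imaginary axis. For $|u-1|\le1/2$, integrate $f(v)/\bigl(W(v)(v-u)(v+1)\bigr)$ around the right half-plane. The residue theorem gives

$$\frac{f(u)}{W(u)(u+1)}+\sum_j\frac{f(u_j)}{W'(u_j)(u_j-u)(u_j+1)}=O(1).$$

Each factor of $W(u)$ has modulus at most $1-c/\sqrt Y$, so $|W(u)|\le e^{-c\sqrt Y}$. The coefficients in the sum are at most $Y^{O(Y)}$. The oracle values therefore determine $g$, with error $Ke^{-c\sqrt Y}$, on a disc about $\Omega_0=\Omega(4z_0)$ whose radius is a fixed fraction of $\Omega_0$. Discrete Cauchy sums give an approximating polynomial on a smaller concentric disc, with a smaller constant $c$.

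**Step 4: continuation.** We now use $\Omega$ as the variable. Along any path with large modulus and bounded argument, $z$ is an analytic function of $\Omega$, with $|z|=O(|\Omega|+A)$. This is clear in Case 2. In Case 1 it holds because the derivative of $s\mapsto\log\Phi(\exp s)$ tends uniformly to $q$ as $\operatorname{Re}s\to\infty$.

We use Weierstrass's chain of discs (see Trefethen, 2020). Suppose that $|g|\le K$ on a disc of radius $r$. Suppose also that a polynomial approximates $g$ to within $K\delta$ on the concentric disc of radius $\vartheta r$, for a fixed $\vartheta<1$. Expand that polynomial at the centre and keep $h$ terms. By Cauchy's estimates, the error at radius $(1-\eta)r$ is at most

$$K\bigl(h\delta\vartheta^{-h}+(1-\eta)^h/\eta\bigr).$$

With $h$ a small multiple of $\log(1/\delta)$, this is $O(K\delta^{c\eta}/\eta)$.

Move from $\Omega_0$ along the circle $|\Omega|=\Omega_0$ to the ray, and then along $\Lambda\Gamma$. By a), this path is covered by a chain of $O(\log m)$ overlapping discs, of radii proportional to $|\Omega|$, on which $|g|\le K$. Apply the estimate to each with $\eta=1/2$.

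Apply it once more to $\Lambda D'$ with its radius increased by $\epsilon/(2n)$. By b) and Lemma 2, this disc stays at distance at least $\epsilon/(2n)$ from the roots of all $Q_t$ with $t<t^*$. It contains a root $\Omega^*$ of $Q_{t^*}$ at relative depth $\eta\ge m^{-O(1)}$, and such a root can be found numerically. We obtain $g(\Omega^*)$ with error

$$K\exp\bigl(-\sqrt Y/m^{O(1)}\bigr).\tag{2}$$

All degrees and working precisions are polynomial in $m$ and $Y$.

**Step 5: reading the count.** By (1), $g(\Omega^*)=\gamma\operatorname{pm}(G)\,P_{t^*}(\Omega^*)$. Since $\rho(\tau,x)\neq0$, some $P^{(j)}$ is bounded away from zero at this root. In Case 1 this bounds $|P_{t^*}(\Omega^*)|$ from below.

In Case 2, the root $\Omega^*$ does not depend on $N$. Lagrange interpolation in $M$ shows that one of the $\deg P+1$ choices of $N$ gives $|P_{t^*}(\Omega^*)|\ge Y^{-O(1)}$, and we use that choice.

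For a large enough power $Y$ of $m$, the error (2) is small enough to recover the integer $\operatorname{pm}(G)$ by rounding. ∎

### A.5 Proof of Theorem 2

The upper bound follows from Proposition 1. From now on $q=2$, and we halve $T,A,B,M$, so that $T=k_{11}$. Homogeneity makes this harmless.

The idea of isolating one term by a prime goes back to the classical proofs that harmonic numbers are not integers. To find enough primes, we use Chebyshev's method (see Erdős, 1952).

**Lemma 4.** *Let $f\in\mathbb Z[t]$ have degree $d\ge1$ and satisfy $|f(t)|\le X^C$ on $[0,X]$. For large $X$, the nonzero values among $f(0),\dots,f(X)$ have at least $cX/\log X$ distinct prime divisors. The constants depend only on $d$ and $C$.*

*Proof.* We may assume that $f$ is primitive. Let $\Pi$ be the product of the nonzero $|f(t)|$. Discard the at most $2d$ integers at distance less than 1 from the real part of a root. For the others, use $|f(t)|\ge\prod_\xi|t-\operatorname{Re}\xi|$, where $\xi$ runs over the roots. This gives

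$$\log\Pi\ge dX\log X-O(X).$$

Fix a prime $\ell$ dividing $\Pi$, with valuation $v$. By Gauss's lemma, $f$ splits over $\overline{\mathbb Q}_\ell$ into factors $\mu t-\xi$ with $\min\{v(\mu),v(\xi)\}=0$. For an integer $j\ge0$, all integers $t$ with $v(\mu t-\xi)>j$ are congruent modulo $\ell^{j+1}$. Only $j<C\log X/\log\ell$ contributes to $\Pi$. Hence

$$v(\Pi)\log\ell\le dX\frac{\log\ell}{\ell-1}+O(\log X).$$

Suppose that there are at most $cX/\log X$ such primes. By the estimates of Chebyshev and Mertens, $\sum\log\ell/(\ell-1)\le\log(cX)+O(1)$. So $\log\Pi\le dX\log(cX)+O(X)$, which is a contradiction for small $c$. ∎

Take $k$ from Lemma 1, and put $w=\lceil\log^2k\rceil$ and $X=wk^3$.

**Lemma 5.** *For all integers $A,B\in[2X,3X]$ and $t\in[10k^3,X]$, one can construct in polynomial time a stack with these values of $A$ and $B$, with $t^*=t$, and with $n\le w^5k^2$.*

*Proof.* An $(a,h)$-unit adds $h\binom a2$ to $t^*$, $A$ and $B$. It adds a further *gain* $a^2\binom h2$ on its coarse side. Its contribution to $t^*$ is at most its gain divided by $h-1$. Use the following units, whose ranges are disjoint from each other and from $[k,2.4k]$.

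| Purpose | Large unit | Small units |
|---|---|---|
| Set $B-t^*$ (coarse in $V$) | $(5k,w)$ | $(3,2)$, $(7,2)$ |
| Set $A-t^*$ (coarse in $U$) | $(6wk,w)$ | $(15,2)$, $(31,2)$ |
| Set $t^*$ | $(4k,1)$ | $(2,1)$ |

The layer of Lemma 1 contributes at most $2k^3$ to each of $t^*,A,B$. The two required gains thus lie in $[X/2,3X]$.

For each gain, use as many large units as leave a remainder of at least $225\cdot961$. The remainder is $O(w^4k^2)$. The small units supply it exactly, since their gains are the coprime pairs $9,49$ and $225,961$.

So far $t^*\le2k^3+6X/(w-1)+O(w^4k^2)\le10k^3$. Raise it to $t$ with large units from the last row, followed by $O(k^2)$ small ones. The large units use $O(X/k)$ objects, and everything else uses $O(w^4k^2)$. ∎

Since $P$ and $Q$ are coprime, they generate an ideal of $\mathbb Z[T,A,B,M]$ that contains a nonzero $\rho(A,B,M)$. Choose $A,B\in[2X,3X]$ and $N\in[w^5k^2,2w^5k^2]$ such that neither $\rho$ nor the leading coefficient of $Q$ in $T$ vanishes. A search in a box of constant side finds such values. With them fixed, write $P(t)$ and $Q(t)$.

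By Lemma 4, the nonzero values among $Q(0),\dots,Q(X)$ have at least $ck^3\log k$ prime divisors. Discard the primes that are at most $w^5k^2$, that divide $\rho$, or that divide a nonzero $Q(t)$ with $t<10k^3$. Each value has size $k^{O(1)}$, and so has $O(1)$ prime factors above $k$. Thus only $O(k^3)$ primes are discarded. More than $k$ remain, and trial division finds them.

For a remaining prime $\ell$, let $t_\ell$ be the least $t\ge0$ with $\ell\mid Q(t)\ne0$. Build the stack of Lemma 5 with $t^*=t_\ell$, and pad it with singletons. Then

$$(N)_n\,E[P/Q]=\sum_{t\le t_\ell}Z_t\frac{P(t)}{Q(t)}.$$

Every term but the last has denominator prime to $\ell$. Therefore

$$Q(t_\ell)\,(N)_n\,E[P/Q]\equiv\gamma\,P(t_\ell)\operatorname{pm}(G)\pmod\ell.\tag{3}$$

Here $\ell\nmid\gamma$ because $\ell>n$, and $\ell\nmid P(t_\ell)$ because $\ell\nmid\rho$. Each query thus gives $\operatorname{pm}(G)$ modulo $\ell$. Since $\operatorname{pm}(G)\le2^m\le2^k$, the Chinese remainder theorem recovers it.

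All queries have $N=m^{2+o(1)}$. An algorithm running in time $2^{O(N^{1/2-\varepsilon})}$ would therefore contradict #ETH. ∎

### A.6 Proof of Theorem 3

Put $\sigma=A+B$, so that $\mathrm J=T/(\sigma-T)$ and $T\le\sigma/2$. We may assume that $\sigma>0$ and that $N$ is large.

**Part i).** We use the following subroutine. Draw $j$ objects without replacement from each of two partitions, and match the samples at random. The distribution of $k_{11}$ on the sample can be computed in time $N^{O(1)}2^{O(\sqrt j)}$. To do so, find the distribution of each sample's cluster sizes by a recursion over clusters, whose states are partitions of integers at most $j$. Then apply Proposition 1 to each pair of outcomes.

Let $h=\lceil32C\log_2^2N\rceil$. The subroutine takes polynomial time for $j\le2h$. It suffices to achieve error $N^{-h/32}$.

*Suppose that $\sigma\le N^{1/4}$.* Each partition has at most $2\sigma$ objects outside singletons. The number $j$ of objects outside singletons in both is hypergeometric, and

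$$\Pr(j\ge h)\le(4\sigma^2/N)^h\le(4/\sqrt N)^h.$$

Given $j$, the distribution of $T$ is the output of the subroutine on the two non-singleton parts. Summing over $j<h$ gives the required accuracy, since $0\le\mathrm J\le1$.

*Suppose that $\sigma>N^{1/4}$.* We first compute $E[T^i]$ for $i<h$. Expand $T^i$ over $i$-tuples of pairs, and group the terms by the union of their pairs. By exchangeability, the $i$th moment on a sample of $j$ objects is $\sum_{s\le2i}\binom jsc_{i,s}$, where the $c_{i,s}$ do not depend on $j$. The subroutine for $j\le2i$ determines these coefficients through a triangular system. Setting $j=N$ gives $E[T^i]$.

Let $\mu=E[T]$. Expanding $\mathrm J=\sigma/(\sigma-T)-1$ around $\mu$ gives

$$\left|E[\mathrm J]+1-\sigma\sum_{i<h}\frac{E[(T-\mu)^i]}{(\sigma-\mu)^{i+1}}\right|\le2\,E\left[\Bigl(\frac{2|T-\mu|}{\sigma}\Bigr)^h\right].\tag{4}$$

To bound the right side, we use Theorem 5.1 of Talagrand (1995). For a uniformly random permutation $\pi$ and any nonempty set $\mathcal A$ of permutations, it states that $E\exp(d(\pi,\mathcal A)^2/16)\le1/\Pr(\mathcal A)$, where

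$$d(\pi,\mathcal A)=\sup_{\|\lambda\|_2\le1}\ \min_{\pi'\in\mathcal A}\sum_{x:\,\pi(x)\ne\pi'(x)}\lambda_x .$$

Let $\lambda_x$ be the number of other objects in the cell of $x$ under $\pi$. Then

$$T(\pi)-T(\pi')\le\sum_{x:\,\pi(x)\ne\pi'(x)}\lambda_x,\qquad\sum_x\lambda_x^2=\sum_{ij}n_{ij}(n_{ij}-1)^2\le(2T)^{3/2}\le\sigma^{3/2}.$$

Hence $T$ differs from its median by $s\sigma^{3/4}$ or more with probability at most $4e^{-s^2/16}$. It follows that $\|T-\mu\|_h=O(\sqrt h\,\sigma^{3/4})$. The right side of (4) is therefore at most

$$2\bigl(O(\sqrt h)\,N^{-1/16}\bigr)^h\le N^{-h/32}.$$

**Part ii).** For the Jaccard coefficient, $P=T$, $Q=A+B-T$ and $\rho=A+B$ do not involve $N$. Congruence (3) therefore holds, with the same stacks and primes, for every $N\ge n$.

The number $(N)_n\,(A+B)!\,E[\mathrm J]$ is an integer. So $E[\mathrm J]$ is determined exactly by

$$O(n\log N+X\log X)=m^{2+o(1)}\log N+m^{3+o(1)}$$

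bits. Take $N=2^{\lceil m^{1-\delta}\rceil}$, where $\delta>0$ satisfies $(1-\delta)(3+\varepsilon)>3$. Then $\log^{3+\varepsilon}N$ bits suffice. An algorithm polynomial in $N$ would compute $\operatorname{pm}(G)$ in time $2^{O(m^{1-\delta})}$, contradicting #ETH. ∎
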